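\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\prob}[1]{\Pr\left[#1\right]}
\newcommand{\ex}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.88\linewidth}#1\end{minipage}}\end{center}}

\title{Minimization Prophet Inequalities with\\ $k$ Exchanges and Extra Draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the minimization prophet problem, independent costs with known distributions arrive online, and we must finish holding one of them. Esfandiari, Hajiaghayi, Liaghat and Monemizadeh showed that the competitive ratio is unbounded even if we may exchange our item once. We ask how many extra draws remove this impossibility when at most $k$ exchanges are allowed on every run.

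For identical distributions we find the exact answer. For all $n\ge2$ and $k\ge1$, an explicit recursion gives a number $N(n,k)$ such that
\begin{itemize}
\item with $N(n,k)$ draws, the online cost can be made stochastically no larger than the minimum of $n$ draws, for every distribution; and
\item with one draw fewer, there is a distribution on which the competitive ratio of every algorithm is infinite.
\end{itemize}
Uniformly in $k$ we have $N(n,k)=n\ln^{(k)}n+O(n)$, where $\ln^{(k)}$ is the $k$-fold logarithm truncated below at $1$.

For non-identical distributions we construct examples with only $k+2$ distributions on which no fixed number of draws gives a bounded ratio, even if the algorithm chooses what to draw. When costs lie in $[1,b]$ and $b$ is large, we determine how many copies of the input are needed for a bounded ratio. If the copies arrive one after another and $k\ge1$, the answer is within an absolute additive constant of the least $c$ with $\binom{c+k+1}{k+1}\ge\log_2\ln b$. If all items arrive in random order, it is $\Theta((\ln b)^{1/(k+2)})$.
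\end{abstract}

\section{Introduction}
Prophet inequalities measure what is lost by deciding online. When the inputs are rewards, the loss is a constant factor \cite{KS77}. When they are costs, one bad outcome of tiny probability can dominate the expectation. A buyer can guard against such outcomes in two ways: she can keep the right to change her mind, or she can look at more offers. In the worst case, neither a fixed number of changes nor a fixed number of extra offers gives a bounded ratio. This paper determines what the two achieve together.

\paragraph{Exchanges.}
Esfandiari, Hajiaghayi, Liaghat and Monemizadeh \cite{EHLM} introduced the prophet secretary problem, in which the inputs arrive in random order. For its minimization variant they proved an exponential lower bound with independent and identically distributed (i.i.d.) costs. They then allowed one exchange, and gave three distributions on which the ratio is still unbounded. Azar, Biran and Fiat \cite{ABF} strengthened this: on $n$ i.i.d.\ costs, no algorithm that always makes fewer than $n$ picks has a constant ratio. They also showed that in random order $O(\log n)$ picks suffice \emph{in expectation}. As in \cite{EHLM}, our limit on exchanges holds on every run.

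\paragraph{Extra Draws.}
The \emph{competition complexity} is the number of independent copies of the input that an online algorithm needs in order to match a prophet who sees one copy. For rewards and a single pick, Brustle et al.\ \cite{BCDV} showed that no finite number gives an exact match, even in the i.i.d.\ case. A $(1-\epsilon)$-approximation takes $\Theta(\log\log(1/\epsilon))$ copies when they arrive one after another \cite{BCDEFV}, and $\Theta(\sqrt{\log(1/\epsilon)})$ in random order \cite{EG}. For costs and a single pick, Azar and Biran \cite{AB} obtained $\Theta(\log\log(M/\epsilon))$ and $\Theta(\log(M/\epsilon))$ in these two models. Here $M=\min_i\ex{X_i}/\ex{\min_iX_i}$, which can be arbitrarily large. We know of no earlier bounds that trade exchanges against copies.

\subsection{Further Related Work}
\paragraph{Maximization.}
The $1-1/e$ guarantee of \cite{EHLM} has been improved several times, and a recent preprint of Singhal \cite{S} gives the sharp constant $0.7226\ldots$. Assaf, Goldstein and Samuel-Cahn \cite{AGS02} proved prophet inequalities for a player who keeps the best of several picks. Their constants for two and three picks are $1+e^{-1}$ and $1+e^{1-e}$. The numbers $e^{-1}$ and $e^{1-e}$ also arise from our recursion (\ref{eq:rec}) below, as the limits of $\lambda_{n,1}/n$ and $\lambda_{n,2}/n$.

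\paragraph{Minimization.}
The same authors \cite{AGS04} studied minimization with two picks for particular distributions. Livanos and Mehta \cite{LM} gave distribution-dependent guarantees for one pick. Heavy-tailed hard instances appear in \cite{LM,ABF}, and our i.i.d.\ lower bound uses one too. Li and Wu \cite{LW} considered costs in $[1,b]$ with one pick and no extra draws. Their i.i.d.\ ratio is $b^{(1-1/n)^n}$, whose exponent is again $\lambda_{n,1}/n$.

\section{Our Contributions}
We are given distributions $D_1,\dots,D_n$ on the non-negative reals. The benchmark is $\OPT=\ex{\min_iX_i}$ for independent $X_i\sim D_i$. The algorithm sees a sequence of independent draws, each with the index of its distribution, and the sequence may be longer than $n$. It can \emph{pick} an item only on arrival, and a new pick replaces the item it holds. An algorithm \emph{with $k$ exchanges} makes at most $k+1$ picks. Its cost $Y$ is that of the item held at the end, where an empty hand costs $\infty$. Its competitive ratio is $\ex{Y}/\OPT$. All our lower bounds apply to randomized algorithms.

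\paragraph{Identical Distributions.}
For $n\ge2$ and $k\ge1$, define
\begin{equation}\label{eq:rec}
\lambda_{0,j}=\lambda_{r,0}=n,\qquad
\lambda_{r,j}=\lambda_{r-1,j}\Bigl(1-\frac1{\lambda_{r-1,j-1}}\Bigr)\quad(r\ge1,\ 1\le j\le k).
\end{equation}
We run the recursion up to the first index $r^*$ with $\lambda_{r^*,k}\le1$, and set $N(n,k)=r^*+1$. Let $\ln^{(0)}n=n$ and $\ln^{(j+1)}n=\max\{1,\ln\ln^{(j)}n\}$. Our main theorem says that a single draw takes the worst-case ratio from infinity to at most one.

\begin{theorem}\label{thm:iid}
Let $n\ge2$ and $k\ge1$, and let all draws come from one known distribution $D$.
\begin{enumerate}
\item[(i)] For every $D$, some algorithm with $k$ exchanges and $N(n,k)$ draws satisfies $\prob{Y>x}\le\prob{\min_{i\le n}X_i>x}$ for all $x$. In particular $\ex{Y}\le\OPT$.
\item[(ii)] There is a $D$ with $\OPT<\infty$ on which every algorithm with $k$ exchanges and fewer than $N(n,k)$ draws has $\ex{Y}=\infty$.
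\item[(iii)] $n(\ln^{(k)}n-2)\le N(n,k)\le n(\ln^{(k)}n+7)$.
\end{enumerate}
\end{theorem}

Thus one exchange needs about $n\ln n$ draws, and two need about $n\ln\ln n$. A linear number of draws suffices exactly when $k\ge\log^*n-O(1)$. As a numerical example, $N(10,1)=23$ and $N(10,2)=13$. The theorem also determines the exact competition complexity for rewards, which is infinite without exchanges \cite{BCDV}.

\begin{corollary}\label{cor:max}
Let $n\ge2$ and $k\ge1$. A player with $k$ exchanges and $N$ i.i.d.\ draws can earn at least $\ex{\max_{i\le n}X_i}$ in expectation for every known distribution of non-negative rewards if and only if $N\ge N(n,k)$.
\end{corollary}

\paragraph{Non-identical Distributions.}
With $k+1$ distributions, one draw from each and $k$ exchanges give the minimum. One more distribution makes the problem impossible.

\begin{theorem}\label{thm:general}
For all $k\ge0$, $N\ge1$ and $C>0$, there are $k+2$ finitely supported distributions on $[1,\infty)$ on which every algorithm with $k$ exchanges and at most $N$ draws has $\ex{Y}\ge C\cdot\OPT$. This holds even if the algorithm adaptively chooses the distribution of each draw.
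\end{theorem}

For $k=1$, this shows that the three-distribution impossibility of \cite{EHLM} survives any number of copies and any arrival order. The number of copies must therefore depend on the distributions, and we measure it by the range $[1,b]$ of the costs.

In the \emph{block model} there are $c$ rounds. Each round presents a fresh draw from every $D_i$, in an order fixed in advance. Let $c_k(b)$ be the least $c\ge0$ with
\[
\binom{c+k+1}{k+1}\ge\log_2\ln b .
\]
Thus $c_k(b)=((k+1)!\,\log_2\ln b)^{1/(k+1)}+O(k)$ for $k\ge1$.

\begin{theorem}\label{thm:block}
Let $k\ge1$, let $b$ exceed a sufficiently large absolute constant, and consider the block model with costs in $[1,b]$ and $k$ exchanges.
\begin{enumerate}
\item[(i)] With $c_k(b)+7$ rounds, $\ex{Y}\le\OPT+1/b$ is achievable on every instance.
\item[(ii)] With $1\le c\le c_k(b)-2$ rounds, there is an instance on which every algorithm has $\ex{Y}\ge(\ln b)\,\OPT$.
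\end{enumerate}
\end{theorem}

In the \emph{prophet secretary model} there are $c$ draws from every $D_i$, and all $cn$ items arrive in uniformly random order.

\begin{theorem}\label{thm:random}
Let $k\ge0$, $b\ge3$ and $s=(\ln b)^{1/(k+2)}$. Consider the prophet secretary model with costs in $[1,b]$ and $k$ exchanges.
\begin{enumerate}
\item[(i)] If $c\ge30s$, then $\ex{Y}\le\OPT+1/b$ is achievable on every instance.
\item[(ii)] If $1\le c\le s/8$, there are $k+2$ distributions on which every algorithm has $\ex{Y}\ge e^s\,\OPT$.
\end{enumerate}
\end{theorem}

The case $k=0$ is the bounded-cost counterpart of the result of Ezra and Garbuz \cite{EG}; our contribution is the dependence on $k$. It does not conflict with \cite{AB}, whose parameter $M$ does not bound the range of the costs.

\paragraph{Techniques.}
The algorithm of Theorem~\ref{thm:iid} converts costs to exponential scores and compares each new score with a multiple of the one it holds. The multiples are chosen so that the held score is exactly exponential after every sequence of decisions. On a Pareto distribution, the same multiples balance our lower bounds for keeping and for exchanging. This is why the two bounds meet. Theorem~\ref{thm:general} uses a recursively defined word that lets each pick eliminate only one distribution. The algorithm of Theorem~\ref{thm:block} runs a search in the style of the egg-dropping puzzle over the doubly exponential quantiles used in \cite{BCDEFV,AB}.

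\section{Preliminaries}
We write $\Exp(\lambda)$ for the exponential distribution with rate $\lambda$. Let $F_i$ be the distribution function of $D_i$, and let $G(x)=\prod_i(1-F_i(x))=\prob{\min_iX_i>x}$. We often use
\begin{equation}\label{eq:union}
1-G(x)\le\sum_iF_i(x)\le-\ln G(x).
\end{equation}
Our hard instances do not depend on the algorithm. In the lower bounds we may therefore condition on its coins and assume that it is deterministic.

\begin{proposition}\label{prop:rec}
The index $r^*$ is finite, and $0<\lambda_{r,k}\le\dots\le\lambda_{r,0}=n$ for all $r\le r^*$. If $k\ge n-1$, then $N(n,k)=n$.
\end{proposition}
\begin{proof}
Suppose the inequalities hold for $r-1<r^*$. Then every $\lambda_{r-1,j}$ exceeds $1$. Both factors in (\ref{eq:rec}) are therefore positive and non-increasing in $j$, and the second is below $1$. This gives the inequalities for $r$. Finiteness follows from $\lambda_{r,k}\le\lambda_{r,1}=n(1-1/n)^r$. Finally, induction gives $\lambda_{r,j}=n-r$ whenever $j\ge r$, which proves the last claim.
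\end{proof}

\begin{proposition}\label{prop:tail}
Fix $k$, $b$, $c$ and one of the two arrival models. Suppose that for all continuous distributions some algorithm satisfies
\begin{equation}\label{eq:tail}
\prob{Y>x}\le G(x)+b^{-2}\qquad\text{for all }x.
\end{equation}
Then $\ex{Y}\le\OPT+1/b$ is achievable for all distributions on $[1,b]$.
\end{proposition}
\begin{proof}
Add independent uniform noise from $[0,\xi]$ to each cost and run the algorithm. If it would finish with an empty hand, pick the last item. Integrating (\ref{eq:tail}) over $[1,b+\xi]$ gives $\ex{Y}\le\OPT+\xi+(b+\xi-1)b^{-2}$. This is at most $\OPT+1/b$ for small $\xi>0$.
\end{proof}

\section{$k$ Exchanges Cannot Handle $k+2$ Distributions}
\paragraph{Proof of Theorem~\ref{thm:general}.}
For each non-empty $A\subseteq[k+2]$ we define a word $W_A$ over the alphabet $A$. The word $W_{\{i\}}$ is the letter $i$. If $|A|\ge2$, let $P_A$ be the concatenation of the words $W_{A\setminus\{i\}}$ over $i\in A$, and let $W_A$ consist of $N+1$ repetitions of $P_A$. Write $W_{[k+2]}=w_1\cdots w_m$.

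Let $B\ge2$, $h_0=0$ and $h_{\ell+1}=Nh_\ell+1$. Each draw has a \emph{level} $\ell\in\{0,\dots,m\}$ and costs $B^{h_\ell}$. Under $D_i$, the level is at least $\ell$ with probability $B^{-h_{\ell'}}$, where $\ell'$ is the last position up to $\ell$ that carries the letter $i$. If there is no such position, $\ell'=0$. Taking $i=w_\ell$ shows that the minimum level is at least $\ell$ with probability at most $B^{-h_\ell}$. Hence $\OPT\le m+1$.

For $0\le a\le m$, let $\nxt_i(a)$ be the largest $\ell\in[a,m]$ such that $w_{a+1}\cdots w_\ell$ does not contain $i$. Under $D_i$, the probability of reaching this level is at least $B^{-h_a}$. The probability of exceeding it is smaller by a factor of at least $B$. Therefore
\begin{equation}\label{eq:next}
\Pr_{D_i}[\text{level}=\nxt_i(a)]\ge\tfrac12B^{-h_a}.
\end{equation}

We now build one bad run of the algorithm. We maintain a set $A$ and positions $a<e$ with three properties.
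\begin{itemize}
\item The algorithm has at most $|A|-1$ picks left.
\item Its item, if it has one, has level at least $e$.
\item If $|A|\ge2$, then $w_{a+1}\cdots w_e$ consists of repetitions of $P_A$, and there are more repetitions than draws left.
\end{itemize}
Initially $(A,a,e)=([k+2],0,m)$. Suppose the algorithm asks for a draw from $D_i$.

If $|A|=1$, we answer with level $\nxt_i(a)$, and no pick is possible. If $|A|\ge2$ and $i\notin A$, we again answer $\nxt_i(a)$, which is at least $e$. In both cases we keep $(A,a,e)$.

Otherwise, let $w_{a'+1}\cdots w_{e'}$ be the copy of $W_{A\setminus\{i\}}$ in the first repetition of $P_A$. We answer $\nxt_i(a')$, which is at least $e'$. If the algorithm picks this item, we continue with $(A\setminus\{i\},a',e')$. If it does not, we advance $a$ to the end of that repetition. In either case the three properties are preserved, and the new $a$ is at least $a'$.

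Let $a^*$ be the final value of $a$. By (\ref{eq:next}), each answer has probability at least $\frac12B^{-h_{a^*}}$. The final cost is at least $B^{h_{a^*+1}}$. Thus
\[
\ex{Y}\ge2^{-N}B^{h_{a^*+1}-Nh_{a^*}}=2^{-N}B .
\]
Since $m$ does not depend on $B$, taking $B$ large proves the theorem.\qed

\section{Matching the Prophet Using $N(n,k)$ Identical Draws}
On seeing $X\sim D$, the algorithm samples $U$ uniformly from $[F(X^-),F(X)]$, where $F$ is the distribution function of $D$. It assigns the item the \emph{score} $Z=-\ln(1-U)$. The scores are independent $\Exp(1)$ variables. Almost surely $X=Q(Z)$, where $Q(z)=\inf\{x:F(x)\ge1-e^{-z}\}$ is non-decreasing. The minimum of $n$ draws is therefore distributed as $Q(S)$ with $S\sim\Exp(n)$.

\algbox{\textbf{Algorithm Exchange}
\begin{enumerate}
\item Pick the first item, with score $Z_1$. Set $S\gets Z_1/\lambda_{r^*,k}$ and $j\gets k$.
\item For $r\gets r^*$ down to $1$:
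\begin{enumerate}
\item Let $Z$ be the score of the next item.
\item If $j\ge1$ and $Z\le S\,\lambda_{r-1,j}/\lambda_{r-1,j-1}$, pick the item and set $S\gets Z$ and $j\gets j-1$.
\end{enumerate}
\end{enumerate}}

\begin{lemma}\label{lem:race}
Let $S\sim\Exp(\lambda)$ and $Z\sim\Exp(1)$ be independent, and let $\theta>0$. Given $Z>\theta S$, we have $S\sim\Exp(\lambda+\theta)$. Given $Z\le\theta S$, we have $Z\sim\Exp(1+\lambda/\theta)$.
\end{lemma}
\begin{proof}
On the first event, the density of $S$ at $x$ is $\lambda e^{-\lambda x}e^{-\theta x}$. On the second, the density of $Z$ at $x$ is $e^{-x}e^{-\lambda x/\theta}$. Normalizing gives the claim.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:iid}(i).}
Condition on the sequence of decisions made so far, and suppose that $r$ draws and $j$ exchanges remain. We claim that $S\sim\Exp(\lambda_{r,j})$.

This holds after the first pick. If $j=0$, neither $S$ nor $\lambda_{r,0}$ changes in later steps. If $j\ge1$, put $\theta=\lambda_{r-1,j}/\lambda_{r-1,j-1}$. By (\ref{eq:rec}),
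\[
\lambda_{r,j}+\theta=\lambda_{r-1,j}
\qquad\text{and}\qquad
1+\lambda_{r,j}/\theta=\lambda_{r-1,j-1}.
\]
The next score is independent of the past, so Lemma~\ref{lem:race} gives the claim after either decision.

At the end $r=0$, and so $S\sim\Exp(n)$. Since $\lambda_{r^*,k}\le1$, the score of the held item never exceeds $S$. Hence $Y\le Q(S)$.\qed

\paragraph{Proof of Theorem~\ref{thm:iid}(iii).}
Write $L_j=\ln^{(j)}n$, so that $L_j\ge1$ and $e^{L_j}\ge L_{j-1}$. Let $y_{r,j}=n/\lambda_{r,j}\ge1$. These numbers are non-decreasing in $r$ and $j$. For $r<r^*$ and $j\ge1$,
\begin{equation}\label{eq:y}
y_{r,j}<n\qquad\text{and}\qquad y_{r+1,j}=\frac{y_{r,j}}{1-y_{r,j-1}/n}\ge y_{r,j}\,e^{y_{r,j-1}/n}.
\end{equation}

\emph{Upper bound.} By Proposition~\ref{prop:rec} we may assume $k\le n-2$. Put $r_1=\lceil n(L_k+\ln4)\rceil$ and $r_{j+1}=r_j+\lceil4n/2^j\rceil$. Suppose that $r^*>r_k$. We show that $y_{r_j,j}\ge4^jL_{k-j}$ for $1\le j\le k$. First, $y_{r_1,1}\ge e^{r_1/n}\ge4L_{k-1}$. Next, applying (\ref{eq:y}) between $r_j$ and $r_{j+1}$ gives
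\[
y_{r_{j+1},j+1}\ge\exp\bigl(2^{j+2}L_{k-j}\bigr)\ge e^{2^{j+2}-1}e^{L_{k-j}}\ge4^{j+1}L_{k-j-1}.
\]
Thus $y_{r_k,k}>n$, which contradicts (\ref{eq:y}). Therefore
\[
N(n,k)\le r_k+1\le n(L_k+\ln4+4)+k+1\le n(L_k+7).
\]

\emph{Lower bound.} Let $\rho\le r^*$ be the first index with $y_{\rho,k}\ge n/2$, and put $u_j=y_{\rho,j}$. For $r<\rho$ and $j\ge1$, (\ref{eq:y}) gives $y_{r+1,j}-y_{r,j}\ge y_{r,j}/n$. Also $-\ln(1-x)\le2x$ on $[0,1/2]$. Hence, for $1\le j<k$,
\[
\ln u_{j+1}=-\sum_{r<\rho}\ln\Bigl(1-\frac{y_{r,j}}n\Bigr)\le\frac2n\sum_{r<\rho}y_{r,j}\le2(u_j-1).
\]
In particular $\max\{1,\ln(2u_{j+1})\}\le2u_j$. Starting from $L_0\le2u_k$, we obtain $L_{k-j}\le2u_j$ for $j=k,\dots,1$. Finally, $u_1=(1-1/n)^{-\rho}\le e^{\rho/(n-1)}$, and so $L_k\le1+\rho/(n-1)$. It follows that $N(n,k)>\rho\ge(n-1)(L_k-1)\ge n(L_k-2)$.\qed

\section{Approaching the Prophet When Costs Are Bounded}
By Proposition~\ref{prop:tail}, it suffices in this section to prove (\ref{eq:tail}) for continuous distributions. We say that an item \emph{crosses} a threshold if its cost is at most the threshold and the cost of the current hand is above it.

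\subsection{The Block Model}
Put $f(j,r)=\binom{r+j-1}{j}$ for $j,r\ge1$. Then $f(j,1)=1$, $f(1,r)=r$, and $f(j,r)=f(j-1,r)+f(j,r-1)$ for $j,r\ge2$. Let $R=c_k(b)+2$ and $T=f(k+1,R)$. Since $k\ge1$ and $c_k(b)\ge1$, Pascal's rule gives $T\ge\log_2\ln b+3$.

Let $p_\ell=(2/3)^{2^\ell}$, so that $p_{\ell+1}=p_\ell^2$ and $p_T\le b^{-2}$. For $0\le\ell<T$, choose $\tau_\ell$ with $G(\tau_\ell)=p_\ell$. Set $\tau_T=\infty$.

During the first five rounds, the algorithm picks the first item of cost at most $\tau_0$ and halts. If there is no such item, it calls $\mathsf{Search}(0,k+1,R)$, which uses at most $R$ further rounds.

\algbox{\textbf{Procedure $\mathsf{Search}(a,j,r)$}\\
\textbf{Precondition:} At least $j\ge1$ picks remain, and the hand costs at most $\tau_{a+f(j,r)}$.
\begin{enumerate}
\item Set $t_0=a$, and $t_i=a+f(i,r)$ for $1\le i\le j$.
\item For one round, pick every item that crosses one of $\tau_{t_0},\dots,\tau_{t_{j-1}}$.
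\item Let $i$ be the least index such that the hand now costs at most $\tau_{t_i}$.
\item If $i=0$, halt with label $a$. Otherwise, if $r=1$, halt with label $a+1$.
\item Call $\mathsf{Search}(a',i,r-1)$, where $a'=a+1$ if $i=1$, and $a'=t_{i-1}$ if $i\ge2$.
\end{enumerate}}

The round uses at most $j-i$ picks, and $a'+f(i,r-1)=t_i$. So the precondition is preserved. On halting with label $\ell$, the hand costs at most $\tau_\ell$.

\begin{lemma}\label{lem:label}
For each $\ell$, the probability that $\mathsf{Search}$ is called and halts with label $\ell$ is at most $2\kappa p_\ell$, where $\kappa=(2/3)^4$.
\end{lemma}
\begin{proof}
Consider the tree of possible calls and halts, and label each call by its first argument. We claim that a node with label $a$ is reached with probability at most $\kappa p_a$. The root is reached with probability $p_0^5=\kappa p_0$. The child with $i=0$ has the same label as its parent. An outcome $i\ge1$ requires every item of the round to exceed $\tau_{t_{i-1}}$. This event is independent of the past and has probability $p_{t_{i-1}}$. For $i=1$ we obtain the bound $\kappa p_a^2=\kappa p_{a+1}$. For $i\ge2$ we obtain at most $\kappa p_{t_{i-1}}$. This proves the claim.

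It remains to show that each label occurs on at most two leaves. We prove by induction on $r$ that the leaves below $\mathsf{Search}(a,j,r)$ have labels in $[a,a+f(j,r)]$, with each endpoint used at most once and every other label at most twice. For $r=1$ there are just two leaves, $a$ and $a+1$. For $r\ge2$, the children are the leaf $a$ and calls with intervals $[a+1,t_1],[t_1,t_2],\dots,[t_{j-1},t_j]$. These intervals have positive length and meet only at endpoints, which completes the induction.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:block}(i).}
First let $x<\tau_0$. Consider the event that a given round has exactly one item of cost at most $\tau_0$, and that this item costs at most $x$. Its probability is at least $\frac23\sum_iF_i(x)$. The second round is reached with probability $\frac23$. By (\ref{eq:union}),
\[
\prob{Y\le x}\ge\Bigl(\frac23+\frac49\Bigr)\sum_iF_i(x)\ge1-G(x).
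\]
For $0\le\ell<T$, Lemma~\ref{lem:label} and $p_{\ell+1}\le4/9$ give
\[
\prob{Y>\tau_\ell}\le2\kappa\sum_{i>\ell}p_i\le\frac{2\kappa\,p_{\ell+1}}{1-p_{\ell+1}}\le p_{\ell+1}.
\]
If $\ell+1<T$ and $\tau_\ell\le x<\tau_{\ell+1}$, the right side is at most $G(x)$. For $\ell=T-1$ it is at most $b^{-2}$. This proves (\ref{eq:tail}) using $5+R=c_k(b)+7$ rounds.\qed

\subsection{The Prophet Secretary Model}
For $h>0$, let $\tau(h)$ be the least $x$ with $G(x)=e^{-h}$. Put $h_0=c/100$, and $h_i=c^{i+1}/400$ for $i\ge1$. Since $c\ge30$, we have $1/4<h_0<h_1<\cdots$.

We first describe a rule with one pick. Its failure probability is $e^{-\Omega(c^2)}$, the rate found for rewards in \cite{EG}. We prove the form that we need.

By sampling and sorting $cn$ uniform numbers, the algorithm may assume that the items have independent uniform arrival times in $[0,1]$. Give each draw from $D_i$ the \emph{weight} $-\ln(1-F_i(\tau(h_0)))$. Each weight is at most $h_0$, and the total weight is $ch_0$. An item is \emph{late} if the items before it weigh more than $ch_0/2$ in total, and \emph{early} otherwise. This depends only on the arrival order.

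A late item is \emph{acceptable} if it costs at most $\tau(h_0)$. An early item arriving at time $t$ is acceptable if it costs at most $\tau(\eta(t))$, where
\[
\eta(t)=\min\{h_0,\max\{1/4,\,4h_0t\}\}.
\]
Let $Y_0$ be the cost of the first acceptable item, or $\infty$ if there is none.

\begin{lemma}\label{lem:one}
We have $\prob{Y_0>x}\le G(x)$ for $x\le\tau(h_0)$, and $\prob{Y_0>\tau(h_0)}\le e^{-h_1}$.
\end{lemma}
\begin{proof}
Suppose first that $x\le\tau(1/4)$. Condition on a given item arriving at time $t\le4/c$ with cost at most $x$. Up to this time $\eta=1/4$. So the item is the first acceptable one unless it is late or an earlier item costs at most $\tau(1/4)$. By Markov's inequality, the former has probability at most $2t$. By (\ref{eq:union}), the latter has probability at most $ct/4$. Summing over the items,
\[
\prob{Y_0\le x}\ge c\sum_iF_i(x)\int_0^{4/c}\Bigl(1-2t-\frac{ct}4\Bigr)dt
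=\Bigl(2-\frac{16}c\Bigr)\sum_iF_i(x)\ge1-G(x).
\]

Next suppose that $G(x)=e^{-h}$ with $1/4\le h\le h_0$. Put $t=25h/c\le1/4$, so that $\eta(t)=h$. We have $Y_0\le\tau(h)\le x$ whenever both of the following hold:
\begin{itemize}
\item the items arriving by time $1/4$ weigh at most $ch_0/2$ in total;
\item some item of cost at most $\tau(1/4)$ arrives by time $t$.
\end{itemize}
The squared weights sum to at most $ch_0^2$. By Hoeffding's inequality, the first condition fails with probability at most $e^{-c/8}\le e^{-5h}$. By (\ref{eq:union}), the second fails with probability at most $\exp(-ct(1-e^{-1/4}))\le e^{-5h}$. Since $h\ge1/4$, the sum is at most $e^{-h}$.

Finally, in every order the late items weigh at least $ch_0/2-h_0\ge h_1$ in total. Hence they all exceed $\tau(h_0)$ with probability at most $e^{-h_1}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:random}(i).}
The algorithm picks the first acceptable item and halts. Until then, it picks every item that crosses one of $\tau(h_1),\dots,\tau(h_k)$. It makes at most $k+1$ picks, and $Y\le Y_0$. Lemma~\ref{lem:one} therefore gives (\ref{eq:tail}) for $x\le\tau(h_0)$.

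For $1\le i\le k$, the event $Y>\tau(h_i)$ requires all $cn$ items to exceed $\tau(h_i)$, which has probability $e^{-ch_i}$. Together with Lemma~\ref{lem:one}, this gives
\[
\prob{Y>\tau(h_i)}\le e^{-h_{i+1}}\qquad(0\le i\le k).
\]
The right side is at most $G(x)$ when $\tau(h_i)\le x\le\tau(h_{i+1})$. For $i=k$ it is at most $b^{-2}$, because $c^{k+2}\ge900\ln b$. This proves (\ref{eq:tail}).\qed

\section{Lower Bounds on the Number of Draws}
\subsection{Identical Distributions}
\paragraph{Proof of Theorem~\ref{thm:iid}(ii).}
Let $\mu_{r,j}$ be the solution of (\ref{eq:rec}) with a real number $\nu$ in place of $n$. We know that $\lambda_{r,j}>1$ for $r<r^*$ and $j\le k$. By continuity, we can choose $\nu\in(1,n)$ so that $\mu_{r,j}>1$ for the same indices. Let $D$ be the distribution of $e^{\nu Z}$ with $Z\sim\Exp(1)$. Then $\OPT=n/(n-\nu)<\infty$.

Let $V_{r,j}(z)$ be the optimal expected cost when the held item has score $z$, and $r$ draws and $j$ exchanges remain. Then $V_{r,0}(z)=V_{0,j}(z)=e^{\nu z}$, and for $r,j\ge1$,
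\begin{equation}\label{eq:V}
V_{r,j}(z)=\ex{\min\{V_{r-1,j}(z),\,V_{r-1,j-1}(Z)\}}.
\end{equation}
We claim that $V_{r,j}(z)\ge e^{\mu_{r,j}z}$ for $r<r^*$. This is clear if $r=0$ or $j=0$. Otherwise put $\theta=\mu_{r-1,j}/\mu_{r-1,j-1}$. By induction, on the event $Z\ge\theta z$ both terms in (\ref{eq:V}) are at least $e^{\mu_{r-1,j}z}$. This event has probability $e^{-\theta z}$, and $\mu_{r-1,j}-\theta=\mu_{r,j}$. The claim follows.

Let $U_r$ be the optimal expected cost with $r$ draws left and no pick made yet. Then $U_0=\infty$ and
\begin{equation}\label{eq:U}
U_r=\ex{\min\{U_{r-1},\,V_{r-1,k}(Z)\}}.
\end{equation}
If $r\le r^*$ and $U_{r-1}=\infty$, then $U_r\ge\ex{e^{\mu_{r-1,k}Z}}=\infty$, since $\mu_{r-1,k}>1$. Hence $U_r=\infty$ for every $r\le r^*=N(n,k)-1$.\qed

\paragraph{Proof of Corollary~\ref{cor:max}.}
The proof of Theorem~\ref{thm:iid}(i) does not use the sign of the costs. Applied to the negated rewards, it shows that $N(n,k)$ draws suffice.

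Now let $N<N(n,k)$, and truncate the costs above to $\min\{e^{\nu Z},b\}$. We still reveal $Z$, which can only help the player. By monotone convergence in (\ref{eq:V}) and (\ref{eq:U}), the optimal online cost tends to infinity with $b$. The prophet's cost stays below $n/(n-\nu)$. For the non-negative rewards $b-\min\{e^{\nu Z},b\}$, the player gains nothing by finishing with an empty hand. For large $b$ she therefore earns strictly less than the prophet.\qed

\medskip
The same truncation shows that with fewer than $N(n,k)$ draws, the minimization ratio is unbounded even over distributions of bounded support.

\subsection{The Block Model}
As in the fixed-order examples of \cite{EHLM,ABF}, items that are usually cheaper arrive later. We index the distributions by $0,\dots,n-1$ and put $B=b^{1/n}$. A draw from $D_i$ is \emph{good}, with cost $B^i$, with probability $1-1/B$. Otherwise it is \emph{bad}, with cost $B^n$. Each round has the order $D_{n-1},\dots,D_0$. The minimum is at least $B^i$ with probability $B^{-i}$, so $\OPT\le n+1$.

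During a run, let $\beta$ be the number of bad draws so far. Let $B^y$ be the cost of the held item, with $y=n$ for an empty hand. Put $g(j,r)=\binom{j+r}{j}-1$, so that $g(j,r)=g(j-1,r)+g(j,r-1)+1$.

\begin{lemma}\label{lem:adv}
Suppose a deterministic algorithm has at most $j$ picks and $r$ rounds left, counting a partly elapsed round. If $y\ge(\beta+1)2^{g(j,r)}$, then some outcome of the remaining draws ends with $y\ge\beta+1$.
\end{lemma}
\begin{proof}
We use induction on $j+r$. If $j=0$ or $r=0$, make all remaining draws good. Otherwise put $t=(\beta+1)2^{g(j-1,r)}$, so that $y\ge2t\cdot2^{g(j,r-1)}$.

In the current round, make the draws with index at least $t$ good. If the algorithm picks one of them, then $y\ge t$ and $\beta$ is unchanged. From that moment we apply the case $(j-1,r)$.

If it picks none of them, make the rest of the round bad. This adds at most $t$ bad draws, so now $\beta+1\le2t$. Since $y$ has not decreased, the case $(j,r-1)$ applies.
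\end{proof}

\paragraph{Proof of Theorem~\ref{thm:block}(ii).}
Let $K=\binom{c+k+1}{k+1}$ and $n=2^{K-1}$. Lemma~\ref{lem:adv} with $(j,r)=(k+1,c)$ gives an outcome of cost at least $B^{\beta+1}$ and probability at least $(1-1/B)^{cn}B^{-\beta}$. Hence
\[
\ex{Y}\ge B(1-1/B)^{cn}\ge B-cn .
\]

It remains to estimate $B$. Let $\Lambda=\log_2\ln b$. Since $k\ge1$, we have $K\ge(c+1)^2/2$. Since $c+1<c_k(b)$,
\[
\Lambda>\binom{c+k+2}{k+1}=K+\frac{k+1}{c+1}K\ge K+\sqrt{2K}.
\]
For $\Lambda\ge4$ this implies $\Lambda-K\ge\sqrt\Lambda$, as one sees by considering $K\ge\Lambda/2$ and $K<\Lambda/2$ separately. Thus $\ln B=2^{\Lambda-K+1}\ge2^{\sqrt\Lambda}$, and so $B\ge(\ln b)^3$ for large $b$. Moreover $c\le K\le\ln b$ and $n+1\le\ln b$. The ratio is therefore at least $(\ln b)^2-\ln b\ge\ln b$.\qed

\subsection{The Prophet Secretary Model}
As in \cite{EHLM,AB}, we bound the cost by the contribution of one unfavorable order.

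\paragraph{Proof of Theorem~\ref{thm:random}(ii).}
Let $n=k+2$, $d_0=0$ and $d_{i+1}=cd_i+1$. Define $B$ by $B^{d_n}=b$. Since $d_n\le nc^{n-1}$ and $\ln b=s^n$,
\begin{equation}\label{eq:B}
\ln B\ge s\,8^{n-1}/n .
\end{equation}
In particular $B\ge2$. For $0\le i<n$, a draw from $D_i$ is bad, with cost $b$, with probability $B^{-(d_{i+1}-d_i)}\le1/2$. Otherwise it is good, with cost $B^{d_i}$. The minimum is at least $B^{d_i}$ with probability $B^{-d_i}$, so $\OPT\le n+1$.

With probability at least $n^{-cn}$, the items arrive in non-increasing order of index. Run a deterministic algorithm on this order with all draws good. It has only $n-1$ picks, so there is an index $i$ from which it picks nothing.

Now make all draws with index below $i$ bad. The algorithm behaves as before until these draws begin, so its final cost is at least $B^{d_{i+1}}$. Given the order, this outcome has probability at least $2^{-cn}B^{-cd_i}$. Hence $\ex{Y}\ge(2n)^{-cn}B$. Using (\ref{eq:B}) and $1\le c\le s/8$, we conclude that
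\[
\ln\frac{\ex{Y}}{\OPT}\ge\ln B-cn\ln(2n)-\ln(n+1)\ge s\Bigl(\frac{8^{n-1}}n-\frac{n(n+1)}8\Bigr)\ge s,
\]
where the last inequality holds for every $n\ge2$.\qed

\end{document}
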